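\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{\indent{\sc Theorem}}
\newtheorem{prop}{\indent{\sc Proposition}}
\newtheorem{lem}{\indent{\sc Lemma}}
\newtheorem{cor}{\indent{\sc Corollary}}
\newtheorem{rmk}{\indent{\sc Remark}}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\qed}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{Langevin type limits of Adaptive MCMC\\ without regularity of the target}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Basak and Biswas studied an Adaptive Markov Chain Monte Carlo (AMCMC) algorithm whose proposal scale rises after an acceptance and falls after a rejection. For a smooth target whose score grows at most linearly, they obtained a coupled Langevin type diffusion as its limit. We prove that a limit exists for every target density whose logarithm is locally bounded, in every dimension and from every starting point. No differentiability, continuity or tail condition is imposed. The limiting state is a time changed distorted Brownian motion, and the tuning parameter is driven by the total variation of its zero energy part. If that variation becomes infinite, the tuning parameter drops to zero and the sampler stops. In dimension one, the limit leaves its starting point if and only if the target has bounded variation near that point.
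\end{abstract}

\section{Introduction}

The random walk Metropolis algorithm samples from a density $\psi$ on $\R^p$ by proposing a Normal step from the current point $x$ to a point $y$, and accepting it with probability $\min\{1,\psi(y)/\psi(x)\}$. Its efficiency depends on the scale of the step. Roberts, Gelman and Gilks \cite{RGG} found the optimal scale for product targets through a diffusion limit as $p\to\infty$. Adaptive MCMC, in the sense of Haario, Saksman and Tamminen \cite{HST}, learns the proposal during the run. For its ergodic theory see Andrieu and Moulines \cite{AM} and, for rules based on acceptances, Vihola \cite{Vi}.

Basak and Biswas \cite{BB} kept the dimension fixed and let the step tend to zero. Their Theorems 1 and 2 state that the state $X$ and the tuning parameter $\Theta$ of their algorithm satisfy, in the limit,
\begin{equation}\label{BB}
dX=\frac{\Theta^2}{2}\nabla\log\psi(X)\,dt+\Theta\,dW,\qquad
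d\Theta=\Theta\Big(q-\frac{\Theta}{\sqrt{2\pi}}|\nabla\log\psi(X)|\Big)dt .
\end{equation}
They assume that $\nabla\log\psi$ is locally Lipschitz and of linear growth and, in the multivariate case, that $\psi$ has finitely many critical points. Their sequel \cite{BB2} concerns (\ref{BB}) for a Normal target. We know of no published extension of the limit theorem to non-smooth targets, although the algorithm itself never uses a derivative.

More is known without adaptation. The Langevin limit for smooth targets goes back to Gelfand and Mitter \cite{GM}. Stroock and Zheng \cite{SZ} and Bass and Kumagai \cite{BK} approximated divergence form diffusions with rough coefficients by symmetric lattice chains. Neal, Roberts and Yuen \cite{NRY} and Vogrinc and Kendall \cite{VK} treated discontinuous and rough product targets as $p\to\infty$. The results for rough coefficients concern reversible chains. The adaptive chain is not reversible, and its limit depends on the number of rejections, which these results do not describe in fixed dimension.

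In this paper we find the limit of the algorithm of \cite{BB} assuming only that $\log\psi$ is locally bounded. If $N$ denotes the drift term of $X$, the second equation in (\ref{BB}) can be written
\begin{equation}\label{idea}
d\Theta=q\Theta\,dt-\sqrt{2/\pi}\;|dN| .
\end{equation}
For a measurable target $N$ still exists, as a process of zero quadratic variation, and its total variation may be infinite. We show that (\ref{idea}) always describes the limit. The main step is a limit theorem for the state and the rejection count under any adaptation rule for which the logarithm of the step has bounded total variation.

Section \ref{defn} defines the algorithm and Section \ref{approx} constructs the limit. Section \ref{main} contains the main theorem. The estimates used in its proof are derived in Sections \ref{green} and \ref{rej}. Section \ref{special} treats targets of bounded variation, and Section \ref{concl} concludes.

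\section{Definition of the Adaptive MCMC algorithm}\label{defn}

\noindent\textbf{Assumption 1.} $\psi$ is a positive Borel probability density on $\R^p$, $p\ge1$, and $\log\psi$ is bounded on bounded sets.\medskip

\noindent\textbf{Algorithm 1.} Fix $x_0\in\R^p$, $h_0>0$ and a filtration $(\cF_k)$, and put $y_0=x_0$. For $k\ge0$:
\begin{enumerate}
\item Draw $\epsilon_{k+1}\sim N(0,I_p)$ independently of $\cF_k$ and propose $y_{k+1}=x_k+h_k\epsilon_{k+1}$.
\item Given $\cF_k$ and $\epsilon_{k+1}$, draw a Bernoulli variable $\xi_{k+1}$ with mean $\min\{1,\psi(y_{k+1})/\psi(x_k)\}$. Set $x_{k+1}=x_k+h_k\xi_{k+1}\epsilon_{k+1}$.
\item Choose $h_{k+1}>0$. All variables with index $k+1$ are $\cF_{k+1}$-measurable.
\end{enumerate}
We call the chain \emph{$\ell$-admissible} if $\sum_k|\log(h_{k+1}/h_k)|\le\ell$ almost surely.

The $n$th AMCMC of \cite{BB}, with parameters $\theta_0,q>0$, is the case
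\begin{equation}\label{rule}
h_0=\frac{\theta_0}{\sqrt n},\qquad h_{k+1}=h_k\exp\Big(\frac{\xi_{k+1}-q_n}{\sqrt n}\Big),\qquad q_n=1-\frac q{\sqrt n}.
\end{equation}
The standard MCMC (SMCMC) is the case $h_k\equiv\theta_0/\sqrt n$.

\section{Diffusion Approximation}\label{approx}

The \emph{distorted Brownian motion} $Z$ is the diffusion with Dirichlet form $\cE(u,v)=\frac12\int\nabla u\cdot\nabla v\,\psi\,dx$ on $L^2(\psi\,dx)$. We write $\cE(u)=\cE(u,u)$, $P_x$ for the law of $Z$ started at $x$, and $P_\psi=\int P_x\,\psi(x)dx$. A function $f$ is identified with the measure $f\,dx$, and $\Gamma(x)=|x|^{2-p}$ for $p\ge3$.

The following facts are known. For part 1 see \cite{Ar,SC,LSW}, and for the rest see \cite[Chapters 2, 4 and 5]{FOT}. Identities between continuous additive functionals extend from quasi-every starting point to every starting point, because the transition function is absolutely continuous.

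\begin{prop}\label{known}
Let $\Lambda^{-1}\le\psi\le\Lambda$ be a Borel function on $\R^p$.
\begin{enumerate}
\item $Z$ has a continuous transition density with respect to $\psi\,dx$, with two-sided Gaussian bounds. Let $g^\lambda$ be its Laplace transform in time and $G^\lambda\nu=\int g^\lambda(\cdot,y)\nu(dy)$. If $p\ge3$, then $g=g^0$ is continuous off the diagonal, $g(x,y)\asymp\Gamma(x-y)$, and $\cE(g(y,\cdot)\wedge t)=t$. For $f\in C_c$, $Gf=G^0f$ is the only function $u$ of finite energy, vanishing at infinity, with $\cE(u,\varphi)=\int f\varphi$ for all $\varphi\in C_c^\infty$.
\item From every starting point $Z=Z_0+W+N$, where $W$ and $N$ are continuous additive functionals, $W$ is a standard Brownian motion, and $N$ has zero quadratic variation on compact subintervals of $(0,\infty)$. The process $N$ is constant while $Z$ stays in an open set on which $\psi$ is constant. The martingale part of $v(Z)$, for quasi-continuous $v\in H^1$, is $\int\nabla v(Z)\cdot dW$. Under $P_\psi$ the process $\hat Z_t=Z_{1-t}$, $t\le1$, has the law of $Z$, and $\hat N_t=N_1-N_{1-t}$.
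\item If $\nu$ is a finite measure and $G^1\nu$ is bounded, there is a continuous increasing additive functional $A^\nu$ with $E_x\int_0^\infty e^{-\lambda t}f(Z)dA^\nu=G^\lambda(f\nu)(x)$ for all $x$, $\lambda\ge0$ and $f\ge0$. It is determined by $E_\psi\int_0^1f(Z)dA^\nu=\int f\,d\nu$, and $\nu$ is called its Revuz measure.
\item Let $u$ be bounded and $1$-excessive, with $u(x)=E_x[e^{-\sigma}u(Z_\sigma)]$ for the hitting time $\sigma$ of a closed ball. Then $u\in H^1$, $u(Z)$ is continuous, and $u=G^1\nu$ for a finite measure $\nu$ on that ball.
\end{enumerate}
\end{prop}

Under Assumption 1, $Z$, $W$ and $N$ are defined up to the exit from a ball by setting $\psi=1$ outside it. There is no explosion: since $\int\psi<\infty$, cut-off functions at radius $R$ have energy $O(R^{-2})$, so the form is recurrent \cite[Section 1.6]{FOT}.

\subsection{The limiting process}

Put $c_0=\sqrt{2/\pi}$. Let $V_s\in[0,\infty]$ be the Euclidean total variation of $N$ on $[0,s]$, and let $\zeta=\inf\{s:V_s=\infty\}$. Then $V$ is continuous on $[0,\zeta)$. The pathwise equation
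\begin{equation}\label{ode}
\vartheta_s=\theta_0+q\int_0^s\frac{du}{\vartheta_u}-c_0V_s
\end{equation}
has a unique positive solution on a maximal interval $[0,s_*)\subset[0,\zeta)$. The interval is empty if $\zeta=0$. If $s_*<\zeta$, then $\vartheta_{s_*-}=0$.

Let $T_*=\int_0^{s_*}\vartheta_u^{-2}du$. For $t<T_*$ define $S(t)$ by $\int_0^{S(t)}\vartheta_u^{-2}du=t$, and put $S(t)=s_*$ for $t\ge T_*$. Under $P_{x_0}$ set
\begin{equation}\label{limit}
X(t)=Z_{S(t)},\qquad \Theta(t)=\begin{cases}\vartheta_{S(t)},&t<T_*,\\0,&t\ge T_*.\end{cases}
\end{equation}
Before $T_*$ we have $d\Theta=q\Theta\,dt-c_0\,dV_{S(t)}$, which is (\ref{idea}). Hence $e^{-qt}\Theta(t)$ is nonincreasing, and $S(t)=\int_0^t\Theta^2$ is finite for all $t$.

\subsection{Embedding in continuous time}

As in \cite{BB}, the AMCMC and the SMCMC are embedded by
\[
X_n(t)=x_{\lfloor nt\rfloor},\qquad \theta_n(t)=\sqrt n\,h_{\lfloor nt\rfloor}.
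\]
We also use the clock $s_k=\sum_{i<k}h_i^2$. Let $k(s)$ be the index with $s_k\le s<s_{k+1}$. It is a stopping time. For a sequence of chains indexed by $n$ put
\[
Z^n_s=x_{k(s)},\qquad W^n_s=\sum_{i<k(s)}h_i\epsilon_{i+1},\qquad A^n_s=\sum_{i<k(s)}h_i(1-\xi_{i+1}).
\]
The weighted rejection count $A^n$ belongs to the space $\mathbb M$ of nondecreasing functions $(0,\infty)\to[0,\infty]$. We identify functions which agree off a countable set, and use convergence at continuity points. Then $\mathbb M$ is compact and metrizable.

\section{Main Theorem}\label{main}

\begin{thm}\label{T1}
Let Assumption 1 hold, and let $x_0\in\R^p$ and $\theta_0,q>0$ be arbitrary.
\begin{enumerate}
\item For the AMCMC, $(X_n,\theta_n)$ converges weakly in $D([0,\infty),\R^p)\times L^1_{\rm loc}[0,\infty)$ to the process $(X,\Theta)$ of (\ref{limit}). If $\zeta=\infty$ almost surely, the convergence holds in $D([0,\infty),\R^{p+1})$.
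\item For the SMCMC, $X_n$ converges weakly to $(Z_{\theta_0^2t})_{t\ge0}$.
\end{enumerate}
\end{thm}

We deduce this from the following theorem, whose proof is completed in Section \ref{pfT2}.

\begin{thm}\label{T2}
Let Assumption 1 hold and fix $\ell$ and $x_0$. For any sequence of $\ell$-admissible chains started at $x_0$ with $h_0\to0$, the pair $(Z^n,A^n)$ converges weakly in $D([0,\infty),\R^p)\times\mathbb M$ to $(Z,c_0V)$ under $P_{x_0}$.
\end{thm}

It is enough to prove both theorems with Assumption 1 replaced by
\begin{equation}\label{red}
p\ge3,\qquad \Lambda^{-1}\le\psi\le\Lambda,\qquad \psi=1\ \text{outside a closed ball}.
\end{equation}
If $p\le2$, first append two coordinates on which $\psi$ does not depend. This changes neither the original coordinates, nor the rejections, nor $V$. Next set $\psi=1$ outside the ball $B_R=B(0,R)$. The chain is unchanged until a proposal leaves $B_R$, and $(Z,V)$ is unchanged until $Z$ leaves $B_R$. For admissible chains
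\begin{equation}\label{jumps}
E\max_{i<k(s)}|h_i\epsilon_{i+1}|^4\le CE\sum_{i<k(s)}h_i^4\le Ch_0^2s\to0 .
\end{equation}
For the AMCMC we have $\theta_n(t),\Theta(t)\le\theta_0e^{qt}$, so the same estimate applies and the clocks are bounded on bounded intervals. Since $Z$ does not explode, the theorems for the modified target show that the probability of a change in bounded time vanishes as $n\to\infty$ and then $R\to\infty$.

We assume (\ref{red}) until Section \ref{special}. Constants $c,C$ may change from line to line.\medskip

\noindent\textbf{Proof of Theorem \ref{T1}.} Part 2 is Theorem \ref{T2} with $\ell=0$. For part 1 fix $T$ and $0<b<\theta_0$. The sequence $\rho_k=e^{-qk/n}\theta_n(k/n)$ is nonincreasing. Let $k_b$ be the first $k$ with $\rho_k\le b$ or $k\ge nT$, and put
\[
\theta_n^b(t)=\theta_n(t)1_{\{t<k_b/n\}},\qquad X_n^b(t)=X_n(t\wedge k_b/n).
\]

\emph{Step 1: little happens after $k_b$.} Clearly $|\theta_n-\theta_n^b|\le be^{qT}$ on $[0,T)$. Divide the remaining time before $T$ into phases, phase $j\ge0$ lasting while $be^{-j-1}<\rho_k\le be^{-j}$. In phase $j$ the variation of $\log h_k$ is at most $qT+2$, the step size is at most $Cbe^{-j}$, and $s_k$ increases by at most $Cb^2e^{-2j}$. Apply Lemma \ref{L3}(ii) below at the start of each phase, keeping the step constant after the phase ends. Summing over $j$ gives
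\[
E\sup_{t\le T}|X_n(t)-X_n^b(t)|\le Cb,
\]
with $C$ independent of $b$ and $n$.

\emph{Step 2: convergence before $k_b$.} Keep the step constant from $k_b$ on. This does not affect $(X_n^b,\theta_n^b)$, and it makes the chains $\ell$-admissible with $\ell$ independent of $n$. By Theorem \ref{T2} and Skorokhod's representation we may assume that, almost surely, $Z^n\to Z$ locally uniformly, $A^n\to c_0V$ locally uniformly on $[0,\zeta)$, and $A^n_s\to\infty$ for $s>\zeta$.

Let $\vartheta^n_s=\sqrt n\,h_{k(s)}$. By (\ref{rule}),
\[
h_{k+1}/h_k=e^{q/n}\big(1-(1-e^{-1/\sqrt n})(1-\xi_{k+1})\big).
\]
So for $k\le k_b$, with deterministic $o(1)$ terms,
\begin{equation}\label{dode}
\vartheta^n_{s_k}=\theta_0+(q+o(1))\int_0^{s_k}\frac{du}{\vartheta^n_u}-(1+o(1))A^n_{s_k},\qquad \frac kn=\int_0^{s_k}\frac{du}{(\vartheta^n_u)^2},
\end{equation}
and $\vartheta^n\ge b/e$. Let $t_b=T\wedge\inf\{t:e^{-qt}\Theta(t)\le b\}$ and fix $t<t_b$. Gronwall's inequality, applied to (\ref{ode}) and (\ref{dode}), shows that $\vartheta^n-\vartheta\to0$ uniformly on $[0,S(t)\wedge s_{k_b}]$. Since $e^{-qu}\Theta(u)>b$ on $[0,t]$ and $t<T$, this forces $s_{k_b}>S(t)$ for large $n$. Inverting the clocks, $\theta_n^b\to\Theta$ locally uniformly on $[0,t_b)$.

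Now let $t_b<t<T$. We claim that $\limsup\theta_n^b(t)\le be^{qT}$. If $t_b>0$ and $e^{-qt_b}\Theta(t_b-)=b$, this follows from the monotonicity of $\rho_k$. Otherwise $t_b=T_*$ and $s_*=\zeta$. If $k_b>nt$ along a subsequence, then $\liminf s_{\lfloor nt\rfloor}\ge\zeta+b^2(t-t_b)$ along it, and so $A^n_{s_{\lfloor nt\rfloor}}\to\infty$. This contradicts (\ref{dode}), whose other terms are bounded. Thus $\theta_n^b(t)=0$ for large $n$, and the claim follows.

Also $\Theta\le be^{qT}$ on $(t_b,T]$. Therefore $\limsup\int_0^T|\theta_n^b-\Theta|\le Cb$. Since $X_n^b(t)$ is $Z^n$ evaluated at $\int_0^t(\theta_n^b)^2$, the quantity $\limsup\sup_{t\le T}|X_n^b-X|$ is at most the modulus of continuity of $Z$ at $Cb$ on a fixed interval. Letting $b\to0$ and using Step 1 proves the first assertion.

If $\zeta=\infty$, then $\Theta$ is continuous and $\Theta(0)=\theta_0$. By the monotonicity of $\rho_k$, convergence of $\theta_n$ in $L^1_{\rm loc}$ is then locally uniform. \qed

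\section{Green functions and convergence of the state}\label{green}

As usual for adaptive chains \cite{AM}, we solve the Poisson equation for each fixed step size and control how the solution depends on it. Here the control has to be pointwise and uniform as the step tends to zero.

Let $\phi_h$ be the $N(0,h^2I_p)$ density, and put
\[
J_h(x,y)=h^{-2}\big(\psi(x)\wedge\psi(y)\big)\phi_h(x-y),\qquad m_h(x)=\int J_h(x,y)dy,\qquad e_x=\frac{J_h(x,\cdot)}{m_h(x)},
\]
\[
L_hf(x)=\int(f(y)-f(x))J_h(x,y)dy,\qquad \cE_h(u,v)=\frac12\iint(u(x)-u(y))(v(x)-v(y))J_h .
\]
The Metropolis kernel with step $h$ is $I+h^2\psi^{-1}L_h$, and $m_h\asymp h^{-2}$. The Markov semigroup $Q_t=e^{tL_h}$ is symmetric for the inner product $\ip\cdot\cdot$ of $L^2(dx)$. Let $G_h=\int_0^\infty Q_t\,dt$ and $u_t^x=Q_te_x$. Conditioning on the first jump gives $-L_hG_hf=f$ and
\begin{equation}\label{rep}
G_hf(x)=\frac{f(x)}{m_h(x)}+\int g_h(x,y)f(y)dy,\qquad
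g_h(x,y)=G_he_x(y)=\frac{J_h(x,y)}{m_h(x)m_h(y)}+2\int_0^\infty\ip{u_t^x}{u_t^y}dt .
\end{equation}
We shall use the algebraic identity
\begin{equation}\label{cacc}
\cE_h(\eta u)=\cE_h(u,\eta^2u)+\frac12\iint u(z)u(z')(\eta(z)-\eta(z'))^2J_h(z,z') .
\end{equation}

\subsection{A fixed step size}

The next lemma is proved by Nash's method \cite{Na,FS}. For lattice analogues see \cite{SZ,BK}.

\begin{lem}\label{L1}
There are $c,C>0$ and $\beta\in(0,1)$, depending only on $p$ and $\Lambda$, such that, with $D=h+|x-y|$,
\[
cD^{2-p}\le g_h(x,y)\le CD^{2-p},\qquad |g_h(x,y)-g_h(x',y)|\le CD^{2-p}\Big(\frac{h+|x-x'|}D\Big)^\beta\quad\text{if }|x-x'|\le \frac D2 .
\]
\end{lem}

\pf Only the bounds on $\psi$ will be used, so by scaling we may take $h=1$.

\emph{Upper bound.} Take $x=0$ and write $u_t=u_t^x$. Since $\cE_1(u)\ge c\int(|\omega|^2\wedge1)|\hat u(\omega)|^2d\omega$ and $\|u_t\|_1=1$, the quantity $M_0=\|u_t\|_2^2\le C$ satisfies $M_0\le Cr^{-2}\cE_1(u_t)+Cr^p$ for $r\le1$. The choice $r=cM_0^{1/p}$ gives $M_0'=-2\cE_1(u_t)\le-cM_0^{1+2/p}$. So $M_0\le CR^{-p}$, where $R=\sqrt{1+t}$.

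Let $\eta=(1+|z|)^p$ and $M=\|\eta u_t\|_2^2$, which is finite because $L_1$ is bounded on $L^2(\eta^2dz)$. By (\ref{cacc}) and H\"older's inequality,
\[
M'\le C\int u_t^2(1+|z|)^{2p-2}\le CM^{1-1/p}M_0^{1/p}.
\]
Hence $M\le CR^p$, and $\int u_t^2(1+|z|/R)^{2p}\le CR^{-p}$. It follows that
\begin{equation}\label{heat}
\ip{u_t^x}{u_t^y}\le C(R+|x-y|)^{-p},\qquad \int|z-x|u_t^x(z)dz\le CR,\qquad \|u_t^x\|_\infty\le CR^{-p}.
\end{equation}
The first two bounds use Cauchy--Schwarz. The third follows from the first by conditioning on the first jump. Inserting the first in (\ref{rep}) gives the upper bound.

\emph{Lower bound.} Now let $R\ge1$ be arbitrary, choose the origin so that $|x|,|y|\le R$, and let $\pi=\phi_R$. For $\delta\in(0,1)$ put $v=R^pu_t^x+\delta$, $F=\log v$ and $I(t)=\int F\pi$. Then $dI/dt=-\cE_1(v,\pi/v)$. With primes denoting values at a second point $z'$,
\[
-(v-v')\Big(\frac\pi v-\frac{\pi'}{v'}\Big)=2\sqrt{\pi\pi'}\Big[\cosh\Big(F'-F+\tfrac12\log\frac\pi{\pi'}\Big)-1\Big]-(\sqrt\pi-\sqrt{\pi'})^2 .
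\]
This is at least $\frac12\sqrt{\pi\pi'}(F-F')^2-C(\pi+\pi')\log^2(\pi/\pi')$. The integral of the last term against $\phi_1(z-z')$ is $O(R^{-2})$.

The measure $\sqrt{\pi\pi'}\phi_1(z-z')dzdz'$ has mass at least $c$. After normalization it is the law of a Gaussian pair, with equal marginals bounded below by $c\pi$ and with correlation in $[0,1-cR^{-2}]$. Expanding $F$ in Hermite polynomials therefore gives
\[
R^2\,dI/dt\ge c\,{\rm Var}_\pi F-C .
\]
For $t\in[R^2/2,R^2]$, (\ref{heat}) shows that $F\ge-C$ on a set of $\pi$-measure at least $c$. So there is $C'$ such that $R^2dI/dt\ge cI^2$ whenever $I\le-C'$. This differential inequality gives $I(R^2)\ge-C$, whatever the value of $I(R^2/2)$.

Let $\delta\to0$. As $F\le C$, we find $u^x_{R^2}\ge cR^{-p}$ on a set of $\pi$-measure $3/4$. The same is true for $y$. Thus
\begin{equation}\label{overlap}
u_t^x\wedge u_t^y\ge ct^{-p/2}\ \text{ on a set of volume }ct^{p/2},\qquad t\ge(1+|x-y|)^2 .
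\end{equation}
The lower bound now follows from (\ref{rep}).

\emph{H\"older bound.} We have $Q_t(x,dz)\ge c\int_0^1u^x_{t-s}(z)ds\,dz$ for $t\ge1$. By (\ref{overlap}), two copies of the jump process at distance $d-1$ can be coupled to agree at time $2d^2$ with probability at least $c$. Repeat this in rounds. Let $d_i$ be one plus the distance after round $i$, or zero once the copies agree. By (\ref{heat}), the conditional mean of $d_{i+1}$ is at most $Cd_i$. By H\"older's inequality, that of $d_{i+1}^\alpha$ is at most $(1-c)^{1-\alpha}C^\alpha d_i^\alpha$. For small $\alpha>0$ the factor is less than one.

The coupling time $\tau=2\sum d_i^2$ therefore has $E\tau^{\alpha/2}\le Cd_0^\alpha$. Averaging over $e_x$ and $e_{x'}$ gives $\|u_t^x-u_t^{x'}\|_1\le C(d/R)^\alpha$, where $d=1+|x-x'|$ and $R=\sqrt{1+t}$. With (\ref{heat}),
\[
|\ip{u_t^x-u_t^{x'}}{u_t^y}|\le C\min\{D^{-p},d^\alpha R^{-p-\alpha}\}.
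\]
Integration gives the claim with $\beta=2\alpha/(p+\alpha)$, since the term $J_1/(m_1m_1)$ in (\ref{rep}) is $O(D^{-p})$. \qed

If $f$ is bounded with Gaussian decay, then $u=G_hf=O(|z|^{2-p})$. Apply (\ref{cacc}) with cut-offs at radius $R$. The last term is $O\big(R^{-2}\int_{B_R}(1+|z|)^{4-2p}dz\big)$, which tends to zero. So $u$ has finite energy, and the same cut-offs give
\begin{equation}\label{weak}
\cE_h(G_hf,v)=\ip fv\quad\text{for bounded $v=O(|z|^{2-p})$ of finite energy}.
\end{equation}

\subsection{Dependence on the step size}

\begin{lem}\label{L2}
For $h<h'\le2h$ let $\dot g=(g_{h'}-g_h)/\log(h'/h)$. Then $|\dot g|\le Cg_h$, with $C=C(p,\Lambda)$. As $h\to0$, we have $g_h\to g$ and $\dot g\to0$, uniformly in $h'$ and locally uniformly off the diagonal.
\end{lem}

\pf Let $\cB=(\cE_{h'}-\cE_h)/\log(h'/h)$. Its kernel is bounded in absolute value by $Ch^{-2}\phi_{4h}$. Cutting a jump into four equal pieces gives
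\begin{equation}\label{form}
h^{-2}\iint(u(z)-u(z'))^2\phi_{4h}(z-z')\le C\cE_h(u).
\end{equation}
Hence $|\cB(u,v)|^2\le C\cE_h(u)\cE_h(v)$ and $\cE_{h'}\asymp\cE_h$.

\emph{The bound.} Scale to $h=1$. Let $D=1+|x-y|$, $u=g_{h'}(x,\cdot)$ and $v=g_1(y,\cdot)$. For $1\le r\le D/8$, Lemma \ref{L1} gives
\begin{equation}\label{osc}
|v(z')-v(x)|\le\gamma_r(1+|z'-z|)^p\quad\text{for }|z-x|\le3r,\ z'\in\R^p,\qquad \gamma_r=CD^{2-p}(r/D)^\beta .
\end{equation}
Here we use the H\"older bound if $|z'-x|\le D/2$, and $v\le C$ otherwise. For $z=x$ and $r=1$ the inequality holds for every $D$. The same is true of $u$ near $y$. Marking by primes the quantities that belong to $h'$, (\ref{rep}) and (\ref{weak}) give
\[
(g_{h'}-g_1)(x,y)=\Big[\frac{J'(x,y)}{m'(x)m'(y)}-\frac{J(x,y)}{m(x)m(y)}\Big]+\ip{e'_y-e_y}u+\ip{e'_x-e_x}v-\cB(u,v)\log h' .
\]
The function $e'_x-e_x$ has integral zero and is bounded in absolute value by $C\phi_4(\cdot-x)\log h'$. So the first three terms are $O(D^{2-p-\beta}\log h')$.

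To estimate $\cB(u,v)$, let $t(r)=C_0r^{2-p}$, where $C_0$ is the upper constant in Lemma \ref{L1}, and consider the layer $u_r=u\wedge t(r/2)-u\wedge t(r)$. It is supported in $B(x,r)$ and vanishes if $r\le1$. As it is a nondecreasing contraction of $u$, (\ref{weak}) gives
\[
\cE_{h'}(u_r)\le\cE_{h'}(u,u_r)=\ip{e'_x}{u_r}\le Cr^{2-p}.
\]
In the same way $\cE_{h'}(u\wedge t)\le t$ and $\cE_1(v\wedge t)\le t$ for all $t>0$.

Let $1\le r\le D/8$ and $\tilde v=v-v(x)$. Let $\eta$ be a $1/r$-Lipschitz cut-off, equal to $1$ on $B(x,2r)$ and to $0$ off $B(x,3r)$. By (\ref{cacc}), (\ref{weak}) and (\ref{osc}),
\[
\cE_1(\eta\tilde v)\le C\gamma_rD^{-p}+C\gamma_r^2r^{p-2}\le C\gamma_r^2r^{p-2}.
\]
So $|\cB(u_r,\eta\tilde v)|\le C\gamma_r$. The supports of $u_r$ and $1-\eta$ are at distance at least $r$, and $\|u_r\|_1\le Cr^2$. By (\ref{osc}) and the Gaussian tail, $|\cB(u_r,(1-\eta)\tilde v)|\le C\gamma_r$ too. Thus $|\cB(u_r,v)|\le C\gamma_r$.

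Fix $\varrho\le1/8$ and let $t=t(\varrho D)$. Summing over $r=2^{-i}\varrho D$, $i\ge0$, we get $|\cB((u-t)_+,v)|\le C\varrho^\beta D^{2-p}$. The same holds with $u$ and $v$ exchanged. If $(u-t)_+$ and $(v-t)_+$ are not zero, their supports are $D/2$ apart, so $|\cB((u-t)_+,(v-t)_+)|\le CD^{-p}$. Undoing the scaling, we obtain
\begin{equation}\label{dot}
|\dot g(x,y)|\le|\cB(u\wedge t,v\wedge t)|+CD^{2-p}\big(\varrho^\beta+(h/D)^\beta\big),\qquad D=h+|x-y|,\quad t=C_0(\varrho D)^{2-p}.
\end{equation}
The first term is at most $Ct$. The choice $\varrho=1/8$ proves $|\dot g|\le Cg_h$.

\emph{The limits.} Suppose that $v_h\to v_0$ in $L^1_{\rm loc}$ with $\cE_h(v_h)$ bounded. By (\ref{form}), the quotients $(v_h(z+h\epsilon)-v_h(z))/h$ are bounded in $L^2(dz\,\phi_4(\epsilon)d\epsilon)$. Testing against smooth functions shows that they converge weakly to $\epsilon\cdot\nabla v_0(z)$. Also $\psi(z)\wedge\psi(z+h\epsilon)\to\psi(z)$ boundedly and locally in measure. The second moment matrix of $h^{-2}\phi_h$ is $I_p$ for every $h$, so that of its difference quotient is zero. Passing to subsequences along which $h'/h$ converges, we conclude that
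\begin{equation}\label{formlim}
\cE_h(v_h,\varphi)\to\cE(v_0,\varphi),\qquad \cB(v_h,\varphi)\to0,\qquad\varphi\in C_c^\infty .
\end{equation}

By Lemma \ref{L1} and symmetry, every sequence $g_h$ with $h\to0$ has a subsequence converging locally uniformly off the diagonal to a continuous kernel. For $f\in C_c$ apply (\ref{weak}) and (\ref{formlim}) to $G_hf$. Proposition \ref{known}(1) identifies the kernel as $g$.

Finally, fix $\varrho$, and let $h\to0$ while $(x,y)$ converges to a point $(\bar x,\bar y)$ off the diagonal. Then $t\to\bar t$ and $v\wedge t\to v_0=g(\bar y,\cdot)\wedge\bar t$. Moreover $\limsup\cE_h(v\wedge t)\le\bar t=\cE(v_0)$. Expanding the square and using (\ref{formlim}), $\limsup\cE_h(v\wedge t-\varphi)\le\cE(v_0-\varphi)$. Since $\cB(u\wedge t,\varphi)\to0$,
\[
\limsup|\cB(u\wedge t,v\wedge t)|^2\le C\bar t\inf_{\varphi\in C_c^\infty}\cE(v_0-\varphi)=0 .
\]
Now let $\varrho\to0$ in (\ref{dot}). \qed

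Since $|h\,\partial_h\log m_h|\le C$, Lemma \ref{L2} has two consequences. For all $h,h'$ and $f\ge0$,
\begin{equation}\label{comp}
g_{h'}\le e^{C_1|\log(h'/h)|}g_h,\qquad G_{h'}f\le e^{C_1|\log(h'/h)|}G_hf .
\end{equation}
For bounded integrable $f$, as $h,h'\to0$,
\begin{equation}\label{unif}
\|G_hf-Gf\|_\infty\to0,\qquad \|G_{h'}f-G_hf\|_\infty=o(1)|\log(h'/h)| .
\end{equation}
To get (\ref{unif}), dominate the kernels by $C\Gamma$ near the diagonal and at infinity.

\subsection{Admissible chains}

For an $\ell$-admissible chain put $H=e^\ell h_0$, so that $e^{-2\ell}H\le h_k\le H$. Constants may now depend on $\ell$. The chain restarted at a stopping time is again $\ell$-admissible.

\begin{lem}\label{L3}
\begin{enumerate}
\item[(i)] For bounded $f\ge0$,
\[
E\sum_ih_i^2f(x_i)\le CG_{h_0}f(x_0),\qquad \Big\|\sum_ih_i^2f(x_i)\Big\|_{L^2}\le C\big(H^2\|f\|_\infty+\|\Gamma*f\|_\infty\big).
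\]
\item[(ii)] $E\sup_{s\le t}|x_{k(s)}-x_0|\le C(H+\sqrt t)$, with $C=C(p,\Lambda,\ell)$.
\item[(iii)] Let $\nu$ be a finite measure with $\Gamma*\nu$ bounded, and let $\omega_\delta=(\Gamma1_{B_\delta})*\nu$. As $\delta\to0$, $\sup_k\omega_\delta(y_k)\to0$ in $L^2$, uniformly over $\ell$-admissible chains started at $x_0$. Also $\sup_s\omega_\delta(Z_s)\to0$ in $L^2(P_{x_0})$.
\end{enumerate}
\end{lem}

\pf (i) Let $l_k=C_1\sum_{i<k}|\log(h_{i+1}/h_i)|$. By (\ref{comp}),
\begin{equation}\label{super}
e^{\mp l_k}G_{h_k}f(x_k)+\sum_{i<k}e^{\mp l_i}h_i^2\frac{f(x_i)}{\psi(x_i)}
\end{equation}
is a supermartingale with the upper sign and a submartingale with the lower sign. This gives the first bound. For the second, expand the square and apply the first bound conditionally.

(ii) Take $r\ge H$ and $f=1_{B(x_0,r)}$. Let $\sigma$ be the exit index from $B(x_0,Mr)$, $M\ge2$, which is finite by (i). Put $O=\sum_{i<\sigma}h_i^2f(x_i)\le s_\sigma$. The submartingale (\ref{super}) and Lemma \ref{L1} give $cr^2\le CM^{2-p}r^2+CE\,O$. Fix $M$ so large that $E\,O\ge cr^2$. As $E\,O^2\le Cr^4$ by (i), the Paley--Zygmund inequality gives $P(s_\sigma>c_1r^2)\ge c_1$ for some $c_1>0$.

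Choose $r=H+\sqrt{t/c_1}$ and restart the argument at each exit. The number $j_*$ of exits, up to the first one that takes longer than $t$, has a geometric tail. The supremum in (ii) is at most $j_*(Mr+\max_{i<k(t)}|h_i\epsilon_{i+1}|)$, and the maximum has second moment at most $pt$. Cauchy--Schwarz finishes the proof.

(iii) We first show that, for any finite measure $\mu$,
\begin{equation}\label{max}
P\big(\sup_k\Gamma*\mu(y_k)>\lambda\big)\le C\,\Gamma*\mu(x_0)/\lambda .
\end{equation}
Write $\Gamma\le C\Gamma_H+\Gamma1_{B_H}$, where $\Gamma_H=(H+|\cdot|)^{2-p}$. The conditional density of $y_{k+1}$ is at most $C\phi_H(\cdot-x_k)$, and $(\Gamma1_{B_H})*\phi_H\le CH^2\phi_{2H}$. By (i),
\[
E\sum_{k\ge1}(\Gamma1_{B_H})*\mu(y_k)\le CG_{h_0}(\phi_{2H}*\mu)(x_0)\le C\,\Gamma*\mu(x_0).
\]
Next, $-L_hg_h(\cdot,y)=e_y\ge0$. So $e^{-l_k}\int g_{h_k}(x_k,y)\mu(dy)$ is a supermartingale, and it is comparable to $\Gamma_H*\mu(x_k)$. This gives the required tail bound for $\sup_k\Gamma_H*\mu(x_k)$. The first proposal to enter a given set is accepted with probability at least $\Lambda^{-2}$, so the bound extends to the $y_k$. This proves (\ref{max}). Its analogue for $Z$ holds because $G\mu(Z)$ is a supermartingale.

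We have $\omega_\delta\downarrow0$ pointwise. Given $\varepsilon>0$, Egorov's theorem for the measure $\Gamma(x_0-y)\nu(dy)$ yields a compact set $\mathcal K$ on which the convergence is uniform, and such that $\mu=1_{\mathcal K^c}\nu$ has $\Gamma*\mu(x_0)<\varepsilon$. If $x'$ is a point of $\mathcal K$ nearest to $x$, then $|x'-y|\le2|x-y|$ for $y\in\mathcal K$. Hence $\omega_\delta\le2^{p-2}\sup_{\mathcal K}\omega_{2\delta}+\Gamma*\mu$ everywhere. Now (\ref{max}) gives convergence in probability, and $\omega_\delta$ is uniformly bounded. \qed

\begin{lem}\label{L4}
In the setting of Theorem \ref{T2}, $(Z^n,W^n)$ is tight and its limit points $(Z,W')$ are continuous. In the filtration of $(Z,W')$, the process $Z$ is a distorted Brownian motion started at $x_0$, and both $W'$ and $W$ are martingales. If $Z^n\to Z$ almost surely, then $\int_0^sf(Z^n)du\to\int_0^sf(Z)du$ in probability for bounded integrable Borel $f$.
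\end{lem}

\pf Aldous's criterion holds for $Z^n$ by Lemma \ref{L3}(ii), and for $W^n$ by its bracket. The limits are continuous by (\ref{jumps}). Since $E|W^n_s|^2\le ps$, $W'$ is a martingale.

Let $f$ be continuous with exponential decay. By (\ref{unif}) and admissibility,
\[
G_{h_k}(f\psi)(x_k)+\sum_{i<k}h_i^2f(x_i)
\]
differs from a martingale by $o(1)$, uniformly in $k$. So $G(f\psi)(Z_s)+\int_0^sf(Z)du$ is a martingale in the joint filtration. For $\varphi\in C_c$ take $u=G^\lambda(\varphi\psi)$ and $f=\varphi-\lambda u$, so that $G(f\psi)=u$. It follows that the conditional mean of $\int_0^\infty e^{-\lambda t}\varphi(Z_{s+t})dt$, given the past at time $s$, is $u(Z_s)$. Thus $Z$ is Markov in this filtration, with the required semigroup. Its additive functional $W$ has mean zero and is therefore a martingale there.

For the last assertion, approximate $f$ in $L^1$ by uniformly bounded continuous functions $f_j$. Then $\|\Gamma*|f-f_j|\|_\infty\to0$, and Lemma \ref{L3}(i) and Proposition \ref{known}(1) control the errors. \qed

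\section{Drift and rejections}\label{rej}

\subsection{The set where the drift has finite variation}

The link between finite variation of $N$ and bounded variation (BV) of $\psi$ is due to Chen, Fitzsimmons and Williams \cite{CFW} for reflecting Brownian motion, and to Fukushima \cite{Fu} for distorted Brownian motion. We need a version localized to sets which need not be open. Define
\[
w(x)=E_x\int_0^\infty e^{-t-V_t}dt .
\]
The next lemma does not use $p\ge3$.

\begin{lem}\label{L5}
We have $1-w=G^1\nu_0\in H^1$ for a finite measure $\nu_0$ of compact support. From every starting point, $w(Z)$ is continuous and $\zeta=\inf\{t:w(Z_t)=0\}$. For each $\lambda\in(0,1)$ there is a bounded Borel function $\chi\in BV(\R^p)$ of compact support such that:
\begin{enumerate}
\item[(a)] $\chi=\psi-1$ at every point of $\{w\ge\lambda\}$;
\item[(b)] $G^1|D\chi|$ is bounded;
\item[(c)] $A_s^{|D\chi|}=2V_s$ whenever $\min_{[0,s]}w(Z)\ge\lambda$.
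\end{enumerate}
\end{lem}

\pf As $t\downarrow0$, the variation of $N$ on $[t,s]$ increases to $V_s$. By the Markov property $1-w$ is therefore $1$-excessive. Also $V$ vanishes until $Z$ hits the ball in (\ref{red}). Proposition \ref{known}(4) gives $\nu_0$ and the continuity of $Y=w(Z)$. With $K=A^{\nu_0}$, Proposition \ref{known}(3) shows that
\begin{equation}\label{Y}
dY=dK-(1-Y)dt+dM
\end{equation}
for a continuous martingale $M$.

By the strong Markov property, $e^{-t-V_t}Y_t+\int_0^te^{-s-V_s}ds$, stopped at $\inf\{t:V_t>j\}$, is a martingale for each $j$. It\^o's formula and (\ref{Y}) give $dK=Y\,dV$ on $[0,\zeta)$.

By Blumenthal's law, $P_x(\zeta>0)$ is $1$ if $w(x)>0$ and $0$ otherwise. The strong Markov property at $\tau=\inf\{t:Y_t=0\}$ gives $\zeta\le\tau$. On $\{\zeta<\tau\}$ we would have $V_\zeta=\int_0^\zeta dK/Y<\infty$ and $w(Z_\zeta)>0$, so $V$ would stay finite beyond $\zeta$. Hence $\zeta=\tau$. Restarting at rational times, we see that $N$ has locally finite variation on $\{t:Y_t>0\}$, with $|dN|=dK/Y$ there.

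Let $\eta=F(w)$, where $F$ is smooth, $0\le F\le1$, $F=0$ on $[0,\lambda/2]$ and $F=1$ on $[\lambda,\infty)$. The additive functional $\int\eta(Z)dN$ has variation at most $2K/\lambda$. Its vector Revuz measure $\mathbf m$ thus satisfies $|\mathbf m|\le C\nu_0$.

We compute $\mathbf m$ by the time reversal of Lyons and Zheng \cite{LZ}. Let $v=\eta\varphi$ with $\varphi\in C_c^\infty$. By Proposition \ref{known}(2), under $P_\psi$,
\[
-2(N_t-N_s)=(W_t-W_s)+(\hat W_{1-s}-\hat W_{1-t}).
\]
Multiply by $\frac12(v(Z_s)+v(Z_t))$, sum over a partition of $[0,1]$, and let the mesh tend to zero. The covariation of $v(Z)$ and $W$ is $\int\nabla v(Z)dt$, so
\[
-2\int_0^1v(Z)dN=\int_0^1v(Z)dW+\int_0^1v(\hat Z)d\hat W+\int_0^1\nabla v(Z)dt .
\]
The It\^o integrals are square integrable. They vanish unless the path meets the support of $v$, an event of finite $P_\psi$-measure, so they have mean zero. Thus $2\int\varphi\,d\mathbf m=-\int\psi\nabla(\eta\varphi)$. For $\chi=\eta(\psi-1)$ this means
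\[
D\chi=2\mathbf m+(\psi-1)\nabla\eta\,dx .
\]

Property (a) is clear. Since $\sup_xE_xK_1<\infty$, also $\sup_xE_xK_1^2<\infty$. By (\ref{Y}), $E_x\int_0^1|\nabla w|^2(Z)dt=E_xM_1^2$ is bounded in $x$, and (b) follows. Finally, write $D\chi=\mathbf e\,|D\chi|$ with $|\mathbf e|=1$. Comparing Revuz measures,
\[
\int\mathbf e(Z)dA^{|D\chi|}=2\int\eta(Z)dN+\int\big((1-1/\psi)F'(w)\nabla w\big)(Z)dt .
\]
While $w(Z)\ge\lambda$ the right side is $2N$. Taking total variations gives (c). \qed

\subsection{Rejections caused by a function of bounded variation}

Fix $\chi$ as in Lemma \ref{L5} and let $\nu=|D\chi|$. Since $\nu$ has compact support, $\Gamma*\nu$ is bounded. Put $f_r=\nu*\phi_r/\sqrt{2\pi}$ and
\[
a_k=\sum_{i<k}h_i\frac{(\chi(x_i)-\chi(y_{i+1}))_+}{\psi(x_i)} .
\]

\begin{lem}\label{L6}
In the setting of Theorem \ref{T2},
\[
\lim_{r\to0}\limsup_{n\to\infty}E\sup_k\Big|a_k-\sum_{i<k}h_i^2\frac{f_r}\psi(x_i)\Big|^2=0,\qquad
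\lim_{r\to0}E_{x_0}\sup_s\Big|\frac{A^\nu_s}{\sqrt{2\pi}}-\int_0^s\frac{f_r}\psi(Z)du\Big|^2=0 .
\]
\end{lem}

\pf \emph{Step 1: the rejection rate.} The compensator of $a_k$ is $\sum_{i<k}h_i^2(\mu_{h_i}/\psi)(x_i)$, where
\[
\mu_h(x)=\int\frac{(\chi(x)-\chi(x+h\epsilon))_+}h\,\phi_1(\epsilon)d\epsilon .
\]
The derivative $\dot\mu_h=h\,\partial_h\mu_h$ is the same integral with the extra factor $|\epsilon|^2-p-1$. Both are bounded by $C/h$ everywhere.

For fixed $\epsilon$, the function $(\chi-\chi(\cdot+h\epsilon))/h$ is an average of translates of the measure $-\epsilon\cdot D\chi$ along a segment of length $h|\epsilon|$. Hence
\[
\mu_h+|\dot\mu_h|\le C\nu*\kappa_h\quad\text{a.e.},\qquad\kappa_h=\int_0^1\phi_{2th}\,dt .
\]
Any weak limit of the positive part of that function is at most $(-\epsilon\cdot D\chi)_+$, by convexity. It also dominates both $0$ and $-\epsilon\cdot D\chi$, so it equals $(-\epsilon\cdot D\chi)_+$. For a unit vector $\mathbf e$ we have $E(\epsilon\cdot\mathbf e)_+=1/\sqrt{2\pi}$ and $E[(|\epsilon|^2-p-1)(\epsilon\cdot\mathbf e)_+]=0$. Therefore $\mu_h\to\nu/\sqrt{2\pi}$ and $\dot\mu_h\to0$ weakly.

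\emph{Step 2: potentials.} Suppose that kernels $k_j$, with $|k_j(x,y)|\le C\Gamma(x-y)$, converge locally uniformly off the diagonal to a kernel $k$ which is continuous there. Suppose also that $\varphi_j\to\sigma$ weakly and $|\varphi_j|\le C\nu*\kappa^j$, where $\kappa^j$ is $\kappa_{r_j}$ or $\phi_{r_j}$ and $r_j\to0$. Then for each $\delta>0$, uniformly in $x$,
\begin{equation}\label{pot}
\Big|\int k_j(x,y)\varphi_j(y)dy-\int k(x,y)\sigma(dy)\Big|\le C\omega_{2\delta}(x)+o(1).
\end{equation}
To see this, cut the kernels off continuously between $|x-y|=\delta/2$ and $|x-y|=\delta$. The integrals of the outer parts converge uniformly in $x$. For the inner parts use $(\Gamma1_{B_\delta})*\kappa^j\le\Gamma1_{B_{2\delta}}+o(1)$. This holds because $\Gamma$ is superharmonic and $\kappa^j$ is a radial probability density which tends to zero uniformly off $B_\delta$.

Let $F_h=G_h(\mu_h-f_r)$. Apply (\ref{pot}) to the pairs $(g_h,\mu_h)$, $(g,f_r)$, $(\dot g,\mu_{h'})$ and $(g_h,\dot\mu_{h'})$, where $h<h'\le2h$, and apply (\ref{unif}) to $f_r$. The term $\mu_h/m_h$ in (\ref{rep}) and its derivative in $\log h$ are $O(h)$. For $h,h'\le H$ we obtain
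\begin{equation}\label{F}
|F_h|+\frac{|F_{h'}-F_h|}{|\log(h'/h)|}\le C\omega_{2\delta}+\varepsilon(H,r,\delta),\qquad\lim_{r\to0}\limsup_{H\to0}\varepsilon(H,r,\delta)=0 .
\end{equation}

\emph{Step 3: a second moment bound.} Put
\[
d_i=h_i^2\frac{\mu_{h_i}-f_r}\psi(x_i),\qquad\Sigma_k=\sum_{i<k}d_i,\qquad R_k=F_{h_k}(x_k)-\sum_{i<k}(F_{h_{i+1}}-F_{h_i})(x_{i+1}).
\]
Then $\Sigma+R$ is a martingale. Every $x_k$ is one of the $y_j$. So (\ref{F}), admissibility and Lemma \ref{L3}(iii) show that $R^*=\sup_k|R_k|$ tends to zero in $L^2$ as $n\to\infty$ and then $r\to0$. Since $\mu_{h_i}\le C\mu_H$ and $\Gamma*(\mu_H+f_r)\le C\,\Gamma*\nu$, Lemma \ref{L3}(i) gives $\limsup_n\|\sum|d_i|\|_{L^2}\le C$, uniformly in $r$.

Now $d_i$ is $\cF_i$-measurable, and
\[
\Sigma_\infty^2\le2\sum_id_i(\Sigma_\infty-\Sigma_i),\qquad |E[\Sigma_\infty-\Sigma_i\mid\cF_i]|\le2E[R^*\mid\cF_i].
\]
Doob's inequality gives $E\Sigma_\infty^2\le8\|\sum|d_i|\|_{L^2}\|R^*\|_{L^2}$. As $|\Sigma_i|\le E[|\Sigma_\infty|+2R^*\mid\cF_i]$, a second application shows that $\sup_i|\Sigma_i|\to0$ in $L^2$. The increments of $a_k$ are at most $CH$, so $a_k$ differs from its compensator by a martingale with second moment $O(H)$. This proves the first assertion.

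For the second, let $\Sigma_s$ be the difference appearing in it and let $R_s=G(\nu/\sqrt{2\pi}-f_r)(Z_s)$. By Proposition \ref{known}(3), $\Sigma+R$ is a martingale and the total variation of $\Sigma$ is bounded in $L^2$. By (\ref{pot}) and Lemma \ref{L3}(iii), $R^*\to0$ in $L^2$. The computation above applies with $\Sigma_\infty^2=2\int(\Sigma_\infty-\Sigma_s)d\Sigma_s$. \qed

\subsection{Rejections control the variation of the drift}

Let $N^n=Z^n-x_0-W^n$. Its total variation on $[0,s]$ is $V^n_s=\sum_{i<k(s)}h_i(1-\xi_{i+1})|\epsilon_{i+1}|$.

\begin{lem}\label{L7}
For all $s,j,\lambda>0$, $P(A^n_s<j,\ V^n_s>\lambda)\le C(j+H)/\lambda$.
\end{lem}

\pf Write $x=x_k$, $h=h_k$ and $\bar h=e^{-\ell}h$. We have $h^{-1}|z|\phi_h(z)\le C\phi_h*\phi_{\bar h}(z)$. Inserting an intermediate point $y$,
\[
E[(1-\xi_{k+1})|\epsilon_{k+1}|\mid\cF_k]\le C\iint\big[(\psi(x)-\psi(y))_++(\psi(y)-\psi(z))_+\big]\phi_h(y-x)\phi_{\bar h}(z-y)\,dy\,dz .
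\]
A proposal $y$ is accepted with probability at least $\Lambda^{-2}$, and $\phi_{\bar h}\le C\phi_{h_{k+1}}$. So the right side is at most $CE[(1-\xi_{k+1})+(1-\xi_{k+2})\mid\cF_k]$. Multiply by $h_k$ and sum up to the stopping time at which $A^n$ reaches $j$. The expected value of $V^n$ at that time is at most $C(j+H)$. Markov's inequality gives the result. \qed

\subsection{Proof of Theorem \ref{T2}}\label{pfT2}

By Lemma \ref{L4} and the compactness of $\mathbb M$, every subsequence has a further subsequence along which $(Z^n,W^n,A^n)$ converges in law to some $(Z,W',A)$. Realize the chains on one probability space so that this convergence is almost sure, and take $A$ right-continuous. We must show that $A=c_0V$ in $\mathbb M$.

\emph{Before $\zeta$.} Fix $s$ and $\lambda$, take $\chi$ from Lemma \ref{L5}, and let $\Omega_\lambda=\{\min_{[0,s]}w(Z)>\lambda\}$. Cutting off $g^1$ near the diagonal shows that $w$ is within $C(\Gamma1_{B_\delta})*\nu_0$ of a continuous function, for each $\delta$. By Lemma \ref{L3}(iii) and (\ref{jumps}), the probability that $\Omega_\lambda$ occurs and $w(y_i)<\lambda$ for some $i\le k(s)$ tends to zero.

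Let $I_i$ be the indicator that $x_i$ and $y_{i+1}$ both lie in $\{w\ge\lambda\}$. By Lemma \ref{L5}(a),
\[
\sum_{i<k}I_i\big[h_i(1-\xi_{i+1})-(a_{i+1}-a_i)\big]
\]
is a martingale. Its second moment is at most $H\,Ea_\infty=O(H)$. Hence $A^n_s-a_{k(s)}\to0$ in probability on $\Omega_\lambda$. By Lemmas \ref{L4} and \ref{L6}, $a_{k(s)}\to A_s^{|D\chi|}/\sqrt{2\pi}$ in probability. On $\Omega_\lambda$ this limit is $c_0V_s$, by Lemma \ref{L5}(c). As $\lambda\downarrow0$, the events $\Omega_\lambda$ increase to $\{s<\zeta\}$. Taking all rational $s$, we get $A=c_0V$ on $(0,\zeta)$.

\emph{After $\zeta$.} Fix $s$ and let $N'=Z-x_0-W'$. Total variation is lower semicontinuous and $\limsup A^n_s\le A_s$. By Lemma \ref{L7} and Fatou's lemma, $N'$ has finite variation on $[0,s]$ almost surely on $\{A_s<\infty\}$.

By Lemma \ref{L4}, $N-N'=W'-W$ is a continuous martingale. On $\{A_s<\infty\}$ its quadratic variation vanishes on $[\delta,s]$ for every $\delta>0$. So on that event $N=N'$ on $[0,s]$, and $V_s<\infty$. Therefore $A_s=\infty$ for $s>\zeta$. \qed

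\section{Targets of bounded variation}\label{special}

We return to Assumption 1. Put $\Gamma(x)=\log(1/|x|)$ if $p=2$, and $\Gamma=1$ if $p=1$.

\begin{cor}\label{C1}
\begin{enumerate}
\item Let $\psi\in BV_{\rm loc}$ and $\int_{B(x_0,1)}\Gamma(y-x_0)|D\psi|(dy)<\infty$. The second condition holds for almost every $x_0$, and for every $x_0$ if $p=1$. Then $\zeta=\infty$, and $2V$ is the additive functional with Revuz measure $|D\psi|$. If also $\psi\in W^{1,1}_{\rm loc}$, the limit solves (\ref{BB}) on $[0,T_*)$.
\item If $\psi$ is locally Lipschitz, then for every $x_0$ we have $T_*=\infty$, and the AMCMC converges in $D([0,\infty),\R^{p+1})$ to a solution of (\ref{BB}).
\item Let $p=1$. If $\psi$ agrees almost everywhere near $x_0$ with a function of bounded variation, then $T_*>0$ almost surely. Otherwise $X\equiv x_0$ and $\Theta\equiv0$.
\end{enumerate}
\end{cor}

\pf 1. We may set $\psi=1$ outside a large ball. For $\psi\in BV_{\rm loc}$, the functional $N$ has finite variation and Revuz measure $\frac12D\psi$ from quasi-every starting point \cite{Fu}. By absolute continuity, the same description holds under $P_{x_0}$ on compact subintervals of $(0,\infty)$. The integral condition and the Gaussian upper bound give $E_{x_0}V_1<\infty$. If $\psi\in W^{1,1}_{\rm loc}$, then $N=\frac12\int\nabla\log\psi(Z)ds$, and the time change (\ref{limit}) gives (\ref{BB}).

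2. Part 1 applies for every $x_0$. Before $T_*$,
\[
\frac d{dt}\frac1\Theta=-\frac q\Theta+\frac{|\nabla\log\psi(X)|}{\sqrt{2\pi}} .
\]
The path of $X$ is bounded on bounded intervals, so $\Theta$ cannot approach zero in finite time.

3. The events $\{T_*>0\}$ and $\{\zeta>0\}$ coincide, and depend only on $\psi$ near $x_0$. The first assertion thus follows from part 1. Conversely, if $P_{x_0}(\zeta>0)>0$, then $w(x_0)>0$ in Lemma \ref{L5}. In dimension one $w$ is continuous. By Lemma \ref{L5}(a), $\psi=1+\chi$ near $x_0$ with $\chi\in BV$. \qed

\begin{rmk}
\rm Let $p=1$, and let $\psi$ be piecewise smooth with one jump, from $\psi_-$ to $\psi_+$ at the origin. Put $\gamma=(\psi_+-\psi_-)/(\psi_++\psi_-)$. The symmetric local time of $Z$ at $0$ has Revuz measure $\frac12(\psi_++\psi_-)\delta_0$. By Corollary \ref{C1}, the two equations in (\ref{BB}) acquire the terms $\gamma\,dL$ and $-\sqrt{2/\pi}\,|\gamma|\,dL$, where $L$ is the symmetric local time of $X$ at $0$.
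\end{rmk}

\begin{rmk}
\rm The topology for $\theta_n$ in Theorem \ref{T1} cannot in general be replaced by that of $D$. Let $p=1$ and $x_0=0$, and let $\psi$ be continuous, constant on $[-1,1]$ and nowhere differentiable outside it. Then $\zeta$ is the exit time of $Z$ from $(-1,1)$. The limit $\Theta$ equals $\theta_0e^{qt}$ until $X$ reaches $\pm1$, and then jumps to zero. The jumps of $\theta_n$, however, tend to zero.
\end{rmk}

\section{Conclusion}\label{concl}

The limit theorem of Basak and Biswas holds, in the form (\ref{idea}), for every target with locally bounded logarithm. Their equation is recovered for all positive locally Lipschitz densities, with no condition on growth or on critical points. For rougher targets the adaptive and standard algorithms can behave quite differently. The SMCMC always has a nondegenerate limit, whereas for a positive, continuous, nowhere differentiable density on the line the limit of the AMCMC never leaves its starting point. We have not treated targets with zeros, rates of convergence, or the behaviour of the limit as $t\to\infty$.

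\end{document}
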